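# The Distribution of Hypervolume Improvement Needs Holonomic Functions of $2^m-1$ Variables in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent Gaussian objectives, every moment of the hypervolume improvement (HVI) is a finite expression in the univariate normal density and distribution function. The distribution of HVI, which Wang, Yang and Affenzeller derived for two objectives, involves numerical integrals instead. We determine how far these integrals can be simplified. We consider closed forms built from arithmetic, algebraic functions, antiderivatives and arbitrary holonomic special functions. A closed form must be valid on some open set of fronts, reference points, positive thresholds and Gaussian parameters. For $m\ge2$ independent objectives, we show that special functions of $2^m-1$ variables suffice near every generic input. We construct fronts of every size $n\ge 2^m-2$ near which fewer variables do not suffice. For two objectives, the lower bound holds on every open set of inputs. Moreover, when functions of at most three variables are allowed, a generic bi-objective input with $n$ points requires exactly $2n+1$ trivariate evaluations.

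## 1 Introduction

The hypervolume indicator (Zitzler & Thiele, 1999) scores a set of objective vectors by the volume it dominates. Multi-objective Bayesian optimization predicts a candidate's objective vector by a Gaussian, so the candidate's hypervolume improvement (HVI) is a random variable. The probability of improvement (PoI) and the expected hypervolume improvement (EHVI) summarize this variable (Emmerich et al., 2006). For any number of independent objectives, both have finite formulas in the normal density $\phi$ and distribution function $\Phi$ (Yang et al., 2019; Deng et al., 2025).

Wang, Yang and Affenzeller (2024) derived the whole distribution for two objectives and used its tail as the acquisition function $\varepsilon$-PoHVI. They sum integrals over $(n+1)^2$ cells, prune some cells, and treat the others by quadrature. They leave the case of more objectives open, noting that the expression becomes very complicated.

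**Motivation.** One would like to replace these quadratures by known special functions, and then use the same functions for more objectives. Existing lower bounds for hypervolume computation count operations (Beume et al., 2009; Emmerich, 2026) and do not say whether this is possible. The closest work concerns products of two normal variables with nonzero means. Their density is a double series of Bessel functions (Cui et al., 2016), and Gaunt et al. (2019) found differential equations for it that they could not reduce to a familiar class.

We measure a formula by the number of variables its special functions take. This follows the treatment of Hilbert's thirteenth problem through resolvent degree (Brauer, 1975; Farb & Wolfson, 2018). Unlike classical solvability results such as Singer (1985), we do not bound the order of the differential equations defining these functions.

**Contributions.** For independent Gaussian objectives, positive thresholds and the closed forms of Sec. 2, we prove the following.

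1. Near generic inputs, the distribution of HVI for $m\ge2$ objectives has a closed form in special functions of at most $2^m-1$ variables, whatever the size of the front (Sec. 3).
2. For every $n\ge2^m-2$, there is an open set of inputs with $n$ points on which fewer variables do not suffice (Secs. 4 and 5). In the worst case, three objectives thus need seven variables and four need fifteen. PoI and all moments need only one.
3. For two objectives, functions of two variables do not suffice on any open set. With functions of at most three variables, exactly $2n+1$ trivariate evaluations are needed near generic inputs (Sec. 5).

## 2 Preliminaries

**Hypervolume improvement.** We minimize $m\ge2$ objectives. The front $\mathcal P$ consists of $n$ mutually non-dominated points strictly below a reference point $r$. We assume general position: no two points share a value in any objective. Let $\operatorname{dom}(\mathcal P)$ be the region weakly dominated by $\mathcal P$. For $\varepsilon>0$, put
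$$\Delta(y)=\operatorname{vol}\big([y,r]\setminus\operatorname{dom}(\mathcal P)\big),\qquad F(\theta)=\Pr(\Delta(Y)>\varepsilon),$$
where $Y\sim\mathcal N(\mu,\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2))$ and $\theta=(\mathcal P,r,\varepsilon,\mu,\sigma)$ is the *input*. Then $F$ is $\varepsilon$-PoHVI, and $-\partial_\varepsilon F$ is the density of HVI at $\varepsilon$. We write $k=\mathbb C(\theta)$ for the field of rational functions of the input. *Generic* means outside a proper algebraic subset.

**Cell partition.** The hyperplanes $y_i=p_i$, $p\in\mathcal P$, cut $(-\infty,r)$ into open boxes, called cells. We work locally, so the coordinate orders are fixed. On a non-dominated cell $C$, summing box volumes shows that $\Delta$ is a polynomial $\Delta_C$ in $(y,\mathcal P,r)$. It is affine in each $y_i$, and the coefficient of $y_1\cdots y_m$ is $(-1)^m$. With $x^S=\prod_{i\in S}x_i$, define
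$$g_C(x)=\frac{\Delta_C(\mu_1-\sigma_1x_1,\dots,\mu_m-\sigma_mx_m)-\varepsilon}{\sigma_1\cdots\sigma_m}=x^{[m]}+\sum_{S\subsetneq[m]}c_Sx^S. \tag{1}$$
We call $C$ *full* if its $2^m-1$ coefficients $c_S\in k$ are algebraically independent over $\mathbb C$. We call it *crossed* if it meets $\{\Delta=\varepsilon\}$. Being crossed is an open condition, because all partial derivatives of $\Delta$ are negative on $C$.

**Closed forms.** A *tower* is a chain $k=K_0\subset\dots\subset K_\ell$ of fields of meromorphic functions on a complex ball around a real input. Each field arises from its predecessor $K$ by one of the following steps.

- An *algebraic step* adjoins the roots of a polynomial over $K$.
- An *integration step* adjoins a function all of whose first partial derivatives lie in $K$.
- A *special step in $d$ variables* selects a subfield $\mathbb C\subset E\subset K$ with a transcendence basis $u_1,\dots,u_d$, and square matrices $\Omega_a$ over $E$ such that the operators $\partial/\partial u_a-\Omega_a$ commute. It adjoins the entries of an invertible solution of $\mathrm dZ=(\sum_a\Omega_a\,\mathrm du_a)Z$.

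A *closed form* for a function is a tower with an element that agrees with the function on a nonempty open set of real inputs. We may shrink this set and the ball freely. In particular, our lower bounds apply to any branch of a piecewise formula that is used on an open set.

*Remark.* A function is holonomic if its derivatives span a finite-dimensional space over the rational functions. A basis of that space satisfies a system of the above kind. Evaluating a holonomic function at $d$ previously computed arguments therefore takes one special step in at most $d$ variables. If the arguments stay on a subvariety, one uses the restricted system, which is again holonomic.

For fixed orders, $d=1$ covers $\exp$, $\Phi$, Bessel functions, ${}_pF_q$ and Meijer's $G$, while $d=2$ covers the Appell and Horn functions. Multivariate normal distribution functions of every dimension need only $d=1$, since their partial derivatives reduce to lower dimensions (Plackett, 1954). Moments of HVI also need only $d=1$, being sums of products of truncated normal moments.

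**Differential Galois theory.** We use the following standard facts (van der Put & Singer, 2003, Chs. 1–2 and App. D). A *module* over a field $K$ of a tower is a finite-dimensional $K$-space with a flat connection along the derivations $\partial_i=\partial/\partial\theta_i$. It is *trivial* if it has a horizontal basis. Its Galois group is a linear algebraic group acting faithfully on its solutions. Elements of the solution field fixed by the identity component are algebraic over $K$.

Representations of this group correspond to subquotients of *tensor constructions*, that is, direct sums of tensor products of the module and its dual. Every step of a tower is a Picard–Vessiot extension. Hence the group of a module over $K_j$ is normal in its group over $K_{j-1}$.

## 3 The Distribution of Hypervolume Improvement for $m$ Objectives

**The differential system of a polynomial.** Let $g(x)$ be a polynomial over a finitely generated field $E\supset\mathbb C$. Put $z=(x,\lambda)$ and
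$$\Psi=\tfrac12\sum_i x_i^2+\lambda g(x),\qquad M_g=E[z]\Big/\sum_i(\partial_{z_i}-\partial_{z_i}\Psi)E[z]. \tag{2}$$
The space $M_g$ is the top de Rham cohomology of the holonomic module $E[z]e^{-\Psi}$, so it is finite-dimensional over $E$ (Bernstein, 1972). For derivations $\xi$ of $E/\mathbb C$, the operators $\nabla_\xi=\xi-\xi(\Psi)$ commute with those in (2). They define a flat connection on $M_g$.

Integrals over semialgebraic sets such as ours are known to be holonomic (Oaku, 2013). The next theorem also controls the number of variables.

**Theorem 1.** *Near every generic input, $F$ has a closed form with one special step in at most $2^m-1$ variables for each crossed cell. All its other special steps have at most $2^{m-1}$ variables. The derivatives of $F$ span a finite-dimensional $k$-space.*

*Proof.* For generic inputs, no vertex of a cell has $\Delta=\varepsilon$, so the set of crossed cells is locally constant. An uncrossed cell contributes zero or a product of differences of values of $\Phi$.

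Fix a crossed cell $C$. In the coordinates $x$ of (1), it is a box whose finite endpoints lie in $k$ and do not involve $\varepsilon$. Let $B$ be a face of this box, possibly the box itself. Write $x$ for its free coordinates and $g$ for the restriction of $g_C$. Put $T_l=(-1)^l\delta^{(l)}(g)$ and
$$Q_B=\int_B e^{-|x|^2/2}\,1[g>0]\,\mathrm dx,\qquad \langle x^\alpha\lambda^l\rangle_B=\int_Bx^\alpha e^{-|x|^2/2}\,T_l\,\mathrm dx,$$
and extend the brackets $k$-linearly. They are well-defined distributions in $\theta$, since $T_l=-(\sigma_1\cdots\sigma_m\partial_\varepsilon)^{l+1}1[g>0]$.

We have $gT_l=lT_{l-1}$, and $\partial T_l=-(\partial g)T_{l+1}$ for every first-order derivative $\partial$. It follows that
$$\langle(\partial_{z_i}-\partial_{z_i}\Psi)w\rangle_B\equiv0,\qquad \partial_i\langle w\rangle_B\equiv\langle(\partial_i-\partial_i\Psi)w\rangle_B. \tag{3}$$
Here $\equiv$ means equality up to boundary terms $e^{-a^2/2}\langle w'\rangle_{B'}$, where $B'$ is a facet of $B$ on which one coordinate equals $a$.

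We show by induction on $\dim B$ that any finite set of brackets lies in a tower near generic inputs. At a vertex, $g\neq0$ and all brackets vanish. Otherwise, let $E$ be generated by the coefficients of $g$, and let $v$ be the vector of brackets of a basis of $M_g$. By (3), every bracket is a $k$-combination of entries of $v$ and boundary terms. Moreover,
$$\mathrm dv=\Omega v+\beta,$$
where $\Omega$ is the connection matrix of $M_g$ and $\beta$ consists of boundary terms. By induction, $\beta$ is analytic and lies in a tower. One special step over $E$ adjoins an invertible $Z$ with $\mathrm dZ=\Omega Z$. Then $\mathrm d(Z^{-1}v)=Z^{-1}\beta$, so $v$ is analytic and is obtained by integration steps. Only finitely many denominators occur in this process.

Finally, $\partial_iQ_B$ equals $\langle\partial_ig\rangle_B$ plus a $k$-combination of terms $e^{-a^2/2}Q_{B'}$. Further integration steps therefore give every $Q_B$, and hence $F$. The same recurrences show that the derivatives of $F$ span a finite-dimensional space. The field $E$ has $2^m-1$ generators for the whole box and at most $2^{m-1}$ for a proper face. ∎

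**Critical points.** For the rest of this section, the $c_S$ are indeterminates and $g$ is the right-hand side of (1). Put $k_0=\mathbb C(c)$ and $M=M_g$. Let $\nu$ be the number of critical points of $\Psi$ over $\overline{k_0}$, and let $f_1,\dots,f_\nu$ be their critical values. Part (a) below uses the incidence-variety method of Harris (1979).

**Lemma 1.** *The critical points are nondegenerate, and $2\le\nu<\infty$. Moreover:*

*(a) $\operatorname{Gal}(\overline{k_0}/k_0)$ permutes them doubly transitively.*

*(b) The differences $f_i-f_j$ have Jacobian rank $2^m-1$ in $c$.*

*(c) If $\sum n_jf_j=0$ with $n_j\in\mathbb Q$ and $\sum n_j=0$, then all $n_j$ vanish.*

*Proof.* The critical point equations are $g(x)=0$ and $x+\lambda\nabla g(x)=0$. They force $\lambda\ne0$ when $c_\emptyset\neq0$.

We first prove (b). For $g=x^{[m]}-1$, the critical points have $\lambda=-x_1^2$, and $x$ runs through the finite group
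$$\Gamma=\{x:\ x_1^2=\dots=x_m^2,\ x^{[m]}=1\}.$$
They are nondegenerate: in logarithmic coordinates on $\{g=0\}$, the Hessian of $\frac12\sum x_i^2$ is $2x_1^2$ times the standard form on the sum-zero hyperplane. They therefore persist under perturbation of $g$. The derivative of a critical value in the direction of a polynomial $w$ is $\lambda w(x)=-x_1^2w(x)$.

It thus suffices to show that the characters $1$ and $x_1^2x^S$, $S\subsetneq[m]$, are distinct on $\Gamma$, since distinct characters are linearly independent. A monomial is trivial on $\Gamma$ exactly when its exponent is $q\mathbf 1+2v$, with $q\in\mathbb Z$, $v\in\mathbb Z^m$ and $\sum v_i=0$. For $S\neq T$, parity and the coordinate sum show that $\mathbf 1_S-\mathbf 1_T$ has this form only if $\{S,T\}=\{\emptyset,[m]\}$. For $2e_1+\mathbf 1_S$ with $S\ne[m]$, they force $S=\emptyset$, $q$ even and $qm=2$, which is impossible. This proves (b).

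For (a), let the leading coefficient of $g$ vary too; this only rescales $\lambda$. For fixed $(x,\lambda)$ with $\lambda\neq0$, the equations impose $m+1$ independent affine conditions on $g$. They therefore cut out, transversally, an irreducible variety of triples $(g,x,\lambda)$ of dimension $2^m$. By generic smoothness, a generic $g$ has finitely many critical points, all nondegenerate. By irreducibility, all their coordinates are nonzero.

Consider two distinct critical points $(x,\lambda)$ and $(x',\lambda')$ with nonzero coordinates. Since $x$ determines $\lambda$, the vector $h=x'-x$ has a nonempty support $I$. Put $l=|I|$. Take the values of $g$ at the $2^l$ vertices of the box spanned by $x$ and $x'$, together with its derivatives there in the directions outside $I$. These are independent linear functionals of $g$. The critical point equations prescribe these derivatives at $x$ and $x'$, and the values
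$$g(x)=g(x')=0,\qquad g(x+h_ie_i)=-\frac{x_ih_i}{\lambda},\qquad g(x'-h_ie_i)=\frac{x_i'h_i}{\lambda'}\quad(i\in I).$$
We count the tuples $(g,x,\lambda,x',\lambda')$ for fixed $I$.

- If $l=1$, the conditions are inconsistent.
- If $l\ge3$, they are $2m+2$ independent conditions over an irreducible base of dimension $m+l+2$.
- If $l=2$, say $I=\{1,2\}$, two pairs of vertices coincide. Consistency determines $\lambda'$ and requires $x_1x_1'h_1^2=x_2x_2'h_2^2$. With $x_1'=ux_1$ and $x_2'=vx_2$, this reads $u(u-1)^2x_1^4=v(v-1)^2x_2^4$, which is irreducible by Eisenstein's criterion at $v$. We obtain $2m$ independent conditions over an irreducible base of dimension $m+2$.

For $l\ge2$, the tuples thus form an irreducible variety of dimension $2^m-m+l$. Only $I=[m]$ can dominate the space of polynomials. Hence the Galois group is transitive on ordered pairs of distinct critical points.

The relations in (c) form an invariant subspace of the sum-zero permutation representation. That representation is irreducible by (a), and the subspace is proper by (b). ∎

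**Formal solutions.** We use the following theorem (Kouchnirenko, 1976; Adolphson & Sperber, 1997). Suppose a polynomial in characteristic zero contains a pure power of each variable and is nondegenerate for its Newton polyhedron at infinity. Then its top twisted cohomology, defined as in (2), has the same dimension as its Jacobian ring. Nondegeneracy holds for generic coefficients on a fixed support.

Our $\Psi$ contains every $x_i^2$ and $\lambda$, and its coefficients are generic up to rescaling the variables. Therefore $\dim M=\nu$.

Fix $S_0$ of size $m-1$, and put $\rho=1/c_{S_0}$ and $b_S=c_S\rho^{m-|S|}$. Then $\rho$ and the nonconstant $b_S$ are coordinates for $k_0$. Substituting $x=x'/\rho$ and $\lambda=\rho^{m-2}\lambda'$ turns $\Psi$ into $\rho^{-2}$ times the same polynomial with coefficients $b$. In particular, $f_j\in\rho^{-2}\overline{\mathbb C(b)}$.

Choose real coefficients for which $|x'|^2$ has a nondegenerate local minimum on the hypersurface, for example by perturbing $x^{[m]}-1$. Form the brackets of Theorem 1 with a smooth cutoff around this minimum in place of the box. As $\rho\to0$, Laplace's method gives expansions that can be differentiated termwise and whose coefficients are algebraic in $b$. Derivatives of the cutoff contribute exponentially smaller terms, so the expansions satisfy (3) with no boundary terms.

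Taking Galois conjugates, we obtain for each $j$ a solution
$$\langle\cdot\rangle_j:M\to e^{-f_j}\mathbb L,\qquad \mathbb L=\overline{\mathbb C(b)}((\rho)),\qquad \langle1\rangle_j\neq0. \tag{4}$$
No nonzero integer combination $f$ of the $f_j$ satisfies $\mathrm df=\mathrm dy/y$ with $y\in\mathbb L$, because $\rho\partial_\rho f=-2f$ has a pole. Adjoining the exponentials therefore adds no constants. The $f_j$ are distinct, so (4) is a basis of solutions. Equivalently, $M\otimes\mathbb L$ has a basis $v_j$ with $\nabla v_j=-\mathrm df_j\,v_j$.

**The Galois group.** The next proof uses the exponential torus, a standard tool (see Katz, 1990).

**Lemma 2.** *The Galois group $G$ of $M$ over $k_0$ contains $\mathrm{SL}_\nu$.*

*Proof.* Rescaling the exponentials in (4) by characters of $\sum_j\mathbb Zf_j$ gives a torus in $G$. By Lemma 1(c), this torus and the scalars generate all invertible diagonal matrices. Hence the Lie algebra of $G$ is spanned by its diagonal part and some off-diagonal matrix units.

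The group $\operatorname{Gal}(\overline{\mathbb C(b)}/\mathbb C(b))$ also acts by differential automorphisms. It permutes the lines spanned by the solutions (4) doubly transitively. So either all off-diagonal units occur, and we are done, or none does.

Suppose none does. Then the identity component of $G$ is diagonal, and the logarithmic derivatives of every $\langle1\rangle_j$ are algebraic over $k_0$. For $g_a=\sum_{S\subseteq[m]}a_Sx^S$, let $J(a,t)$ be the Laplace expansion of $\int e^{-|x|^2/2t^2}\delta(g_a)\,\mathrm dx$ at a critical point. Rescaling $x$ and $g_a$ shows that $t\partial_t\log J$ is algebraic over $\mathbb C(a,t)$.

The polynomial $x_1x_2-1$ has the nondegenerate critical point $(1,1,0,\dots,0)$. On this branch, the coefficients of $t\partial_t\log J$ are analytic in $a$. Restrict an algebraic relation to a generic line through this polynomial, divide by the largest possible power of the line parameter, and set that parameter to zero. The specialized Laurent series is then algebraic over $\mathbb C(t)$, and so it converges.

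For this polynomial, however, $J$ is a constant multiple of the expansion of $t^{m-2}\mathrm K_0(t^{-2})$, where $\mathrm K_0$ is the modified Bessel function. Up to a constant, that expansion is
$$t^{m-1}e^{-1/t^2}\sum_{l\ge0}\frac{(-1)^l((2l-1)!!)^2}{l!\,8^l}\,t^{2l}.$$
The series diverges, and hence so does its logarithmic derivative. This is a contradiction. ∎

Let $\mathcal A$ be the module of traceless endomorphisms of $M$. By Lemma 2, it is simple and has Galois group $\mathrm{PGL}_\nu$. We next show that it is nontrivial in every direction of the coefficient space.

**Lemma 3.** *Let $\kappa\supset\mathbb C$ be a field over which the $c_S$ are algebraically independent. Let $K$ be a finite extension of $\kappa(c)$, and $\xi\ne0$ a $\kappa$-derivation of $K$. Then $\mathcal A\otimes K$ has no basis annihilated by $\nabla_\xi$.*

*Proof.* Embed $K$ in the field of Puiseux series in $\rho$ over $\overline{\kappa(b)}$. Write $\xi=\alpha_0\rho\partial_\rho+\sum\alpha_S\partial_{b_S}$; this formula extends $\xi$ to that field. After rescaling $\xi$, the least order in $\rho$ among its coefficients is zero. Then $\xi(y)/y$ has nonnegative order for every $y\ne0$.

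Suppose the basis exists. The off-diagonal matrix units for the basis $v_j$ span submodules of rank one, which must also be trivial along $\xi$. So each $\xi(f_i-f_j)$ has the form $\xi(y)/y$, and its term of order $-2$ vanishes. That term is $\xi_0(f_i-f_j)$, where $\xi_0\neq0$ is obtained by replacing the coefficients of $\xi$ with their constant terms. This contradicts Lemma 1(b). ∎

## 4 A Lower Bound for Closed Forms

Fix a full cell $C$, and use its coefficients to regard $k_0$ as a subfield of $k$. The group of $M\otimes k$ still contains $\mathrm{SL}_\nu$. Indeed, adjoining independent variables preserves the group, and a finite extension preserves its identity component.

**The effect of one step.** The arguments of a special function may be transcendental results of earlier steps. We must show that such nesting cannot save variables. To do so, we compare the derivations $\partial_i$ with all derivations of the abstract field. This idea goes back to Ax (1971) and was developed for connections by Blázquez-Sanz et al. (2021).

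**Lemma 4.** *Suppose the group of $\mathcal A$ is $\mathrm{PGL}_\nu$ over $K_{j-1}$ but not over $K_j$. Then step $j$ is special, and every $c_S$ is algebraic over its field $E$.*

*Proof.* Put $K=K_{j-1}$, and extend all modules to $K$. The group over $K_j$ is a proper normal subgroup of $\mathrm{PGL}_\nu$, so it is trivial. Thus $\mathrm{PGL}_\nu$ is a quotient of $\operatorname{Gal}(K_j/K)$, which excludes algebraic and integration steps. Moreover, $\mathcal A$ is a composition factor of a tensor construction $N$ on the system of step $j$.

Call a module *absolute* if it carries a flat connection along all derivations of $K/\mathbb C$, extending the one along the $\partial_i$. Both $\mathcal A$ and $N$ are absolute, since they come from flat connections over $k_0$ and $E$. Unless marked absolute, submodules and morphisms refer only to the $\partial_i$.

*(i) The module $D=\operatorname{Der}(K/k)$, with $\nabla_i\xi=[\partial_i,\xi]$, has only trivial composition factors.*

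Filter $D$ by the submodules $\operatorname{Der}(K/K_s)$. If step $s$ adjoins a solution matrix $Z$, then every $\xi\in\operatorname{Der}(K/K_{s-1})$ satisfies
$$\partial_i(Z^{-1}\xi Z)=Z^{-1}[\partial_i,\xi]Z.$$
So $\xi\mapsto Z^{-1}\xi Z$ embeds the corresponding quotient of the filtration in a trivial module. If the step adjoins an antiderivative $u$, use $\xi\mapsto\xi u$. An algebraic step gives a zero quotient.

*(ii) Let $V$ be absolute and $B$ simple. The largest submodule $V_B\subset V$ whose composition factors are all isomorphic to $B$ is an absolute submodule.*

By flatness, $\xi\otimes v\mapsto\nabla_\xi v$ defines a morphism $D\otimes V_B\to V/V_B$. By (i), every composition factor of its image is $B$. Maximality of $V_B$ makes the image zero. The claim follows because $D$ and the $\partial_i$ span $\operatorname{Der}(K/\mathbb C)$.

*(iii) For some nonzero absolute module $W$, the module $\mathcal A\otimes W$ is an absolute subquotient of $N$.*

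Apply (ii) repeatedly to $N$ and its quotients. This gives a filtration by absolute submodules in which each quotient has a single type of composition factor. One of these quotients, say $Q$, has type $\mathcal A$.

Let $W$ be the largest submodule of $\operatorname{Hom}_K(\mathcal A,Q)$ with only trivial composition factors. It is nonzero because $\mathcal A$ embeds in $Q$, and it is absolute by (ii). Evaluation $\mathcal A\otimes W\to Q$ respects the absolute connections.

If evaluation had a nonzero kernel, that kernel would contain a copy of $\mathcal A$. Now $\mathcal A\otimes\mathcal A^*$ is semisimple with exactly one trivial summand, since the group is $\mathrm{PGL}_\nu$. Hence every morphism $\mathcal A\to\mathcal A\otimes W$ has the form $a\mapsto a\otimes w$ with $w$ horizontal. Its composite with evaluation is $w$ itself. Evaluation is therefore injective, which proves (iii).

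Suppose now that some $c_S$ is transcendental over $E$. Take a nonzero $E$-derivation $\xi$ of the compositum $Ek_0$. Extend it to $K$ so that it kills a transcendence basis $t$ of $K/Ek_0$. Choose a transcendence basis $e\subset E$ of $Ek_0/k_0$, and put $\kappa=\mathbb C(e,t)$. Then $\kappa$, $K$ and $\xi$ satisfy the hypotheses of Lemma 3.

Since $\xi$ kills $E$, the module $N$ is trivial along $\xi$. This property passes to absolute subquotients, duals and tensor products. By (iii), it holds for $\operatorname{End}(\mathcal A\otimes W)$. That module contains $\mathcal A$ as an absolute submodule through $a\mapsto\operatorname{ad}(a)\otimes\mathrm{id}$. This contradicts Lemma 3. ∎

**Recovering one cell from the distribution.** A formula for $F$ need not evaluate the cells separately, so we must exclude cancellation between them. We do this by concentrating the Gaussian near one cell.

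**Lemma 5.** *Suppose the full cell $C$ is crossed at a generic input. Near that input, let $V$ be the $k$-module generated by $\partial_\varepsilon F$. Then $M\otimes k$ is a quotient of $V$.*

*Proof.* Let $L$ be a differential operator with polynomial coefficients such that $L\partial_\varepsilon F=0$ near the input. Pair this expression with a test function of $(\mathcal P,r,\varepsilon)$ with small support. The result is real analytic in $(\mu,\sigma)$ on $\mathbb R^m\times(0,\infty)^m$. So the equation holds for all $(\mu,\sigma)$, in the sense of distributions.

Choose $y^*\in C$ with $\Delta(y^*)=\varepsilon$, and put $\mu^*=y^*-\eta\nabla\Delta(y^*)$ for a small $\eta>0$. Then $y^*$ is the unique point of $\{\Delta\ge\varepsilon\}$ nearest to $\mu^*$. It is also a nondegenerate minimum of the distance on the level surface.

Write $\sigma=ts$ with $s_1=1$. Let $\vartheta=(\mathcal P,r,\varepsilon,\mu,s)$ vary in a small neighborhood with $\mu$ near $\mu^*$ and $s$ near $\mathbf 1$. In these coordinates, $b$ and $\rho/t$ depend only on $\vartheta$.

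Split $F=F_{\rm loc}+F_{\rm far}$ by a smooth cutoff supported in $C$ and equal to one near $y^*$. Let $\varphi(\vartheta)/t^2$ be the critical value belonging to the nearest point. After shrinking the neighborhood, there are constants $a<a'$ with
$$\varphi\le a,\qquad F_{\rm far}=O(e^{-a'/t^2})\quad(t\to0).$$
By the construction of (4), $\partial_\varepsilon F_{\rm loc}$ has a termwise differentiable expansion $\widehat F=\omega\langle1\rangle_j$, for some $j$ and some nonzero $\omega\in k$.

We claim that $L\widehat F=0$. Otherwise,
$$L\partial_\varepsilon F_{\rm loc}=t^qe^{-\varphi/t^2}\big(h(\vartheta)+O(t)\big)$$
with $h\not\equiv0$. Pair this with $\psi(\vartheta)\chi((t-\tau)/\tau^2)$. Here $\psi$ and $\chi$ are nonnegative bump functions, $\chi$ is supported in $[0,1]$, and $h$ is close to a nonzero constant on the support of $\psi$. As $\tau\to0$, the result has modulus at least a fixed power of $\tau$ times $e^{-a/\tau^2}$.

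After integration by parts, the same pairing with $L\partial_\varepsilon F_{\rm far}$ is at most a fixed power of $\tau$ times $e^{-a'/(\tau+\tau^2)^2}$. The two pairings cannot cancel, which proves the claim.

Thus $\partial_\varepsilon F\mapsto\widehat F$ defines a nonzero morphism from $V$ to the image of $M\otimes k$ under $\langle\cdot\rangle_j$. Since $M\otimes k$ is simple, this image is isomorphic to $M\otimes k$ and the morphism is onto. ∎

**Theorem 2.** *Suppose $F$ or $\partial_\varepsilon F$ has a closed form on an open set of inputs on which a full cell $C$ is crossed. Then the tower has a special step over whose field $E$ all coefficients of $g_C$ are algebraic. In particular, this step has at least $2^m-1$ variables.*

*Proof.* The fields of a tower are closed under differentiation, so $\partial_\varepsilon F\in K_\ell$ in both cases. Let $G_j$ be the Galois group of $V$ over $K_j$. Lemmas 2 and 5 give a surjection $\pi:G_0\to\mathrm{PGL}_\nu$, and $\pi(G_j)$ is the group of $\mathcal A$ over $K_j$. By Lemma 4, it suffices to exclude $\pi(G_\ell)=\mathrm{PGL}_\nu$.

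Assume that equality. If two normal subgroups of $G_j$ map onto $\mathrm{PGL}_\nu$, so does their commutator subgroup, and hence their intersection. There is therefore a least closed normal subgroup $H_j\subset G_j$ that maps onto $\mathrm{PGL}_\nu$. By uniqueness, $H_j$ is stable under conjugation by $G_{j-1}$, so $H_{j-1}\subset H_j$. Thus $H_0\subset G_\ell$, and $H_0$ fixes $\partial_\varepsilon F$.

Being normal in $G_0$, the group $H_0$ fixes the whole $G_0$-orbit of $\partial_\varepsilon F$. This orbit spans the solution space of $V$. Otherwise the inclusion of $V$ in the meromorphic functions would factor through a proper quotient. Hence $H_0$ is trivial, although it maps onto $\mathrm{PGL}_\nu$. This is a contradiction. ∎

## 5 Sharp Bounds and Examples

**Two objectives.** Here every non-dominated cell is full, and Theorem 2 also determines the number of evaluations.

**Theorem 3.** *Let $m=2$ and $n\ge0$. Consider a closed form for $F$ or $\partial_\varepsilon F$, on any open set of inputs, whose special steps have at most three variables. It contains at least $2n+1$ steps in exactly three variables. Near every generic input, $2n+1$ such steps suffice.*

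*Proof.* For fixed $y_1<r_1$, the function $\Delta(y_1,\cdot)$ decreases continuously from infinity to zero, and strictly so while it is positive. The same holds with the coordinates exchanged. So $\{\Delta=\varepsilon\}$ is the graph of a decreasing bijection from $(-\infty,r_1)$ onto $(-\infty,r_2)$.

This curve meets each of the $2n$ grid lines once, and generically it avoids the grid vertices. Exactly $2n+1$ cells are then crossed, and Theorem 1 gives the upper bound.

On a non-dominated cell, $\Delta_C(y)=(a_1-y_1)(a_2-y_2)+\gamma$, as in Wang et al. (2024). Here $a_i$ is the input coordinate at which the ray from $y$ in direction $e_i$ reaches $\operatorname{dom}(\mathcal P)$ or $r_i$. The constant $\gamma$ depends only on $(\mathcal P,r)$. The variable $a_1$ identifies the row of the cell, and $a_2$ identifies its column. The coefficients of $g_C$ generate the same field as
$$\frac{a_1-\mu_1}{\sigma_1},\qquad\frac{a_2-\mu_2}{\sigma_2},\qquad\frac{\gamma-\varepsilon}{\sigma_1\sigma_2}.$$
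Varying $(\mu_1,\mu_2,\varepsilon)$ shows that these are algebraically independent, so $C$ is full.

A second cell has, say, $a_1'\neq a_1$. Varying $\sigma_1$ as well shows that $(a_1'-\mu_1)/\sigma_1$ is independent of the three functions above. The coefficients of two different cells therefore cannot all be algebraic over one field of transcendence degree three. By Theorem 2, each crossed cell needs its own trivariate step. ∎

*Remark.* One pruning rule of Wang et al. (2024) skips the integral on a cell whose range of HVI excludes the threshold. It leaves exactly these $2n+1$ integrals. Theorem 3 shows that no identity among holonomic functions of at most three variables can lower this count, even when all bivariate evaluations are free.

**More objectives.** Write $p\vee y$ for the coordinatewise maximum, and call $\{i:p_i<y_i\}$ the *type* of $p$ at $y$.

**Lemma 6.** *Let $y$ lie in a non-dominated cell $C$. Suppose that for every nonempty $S\subsetneq[m]$ there is a point $p\in\mathcal P$ of type $S$ such that no other $q\in\mathcal P$ satisfies $q\le p\vee y$. Then $C$ is full.*

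*Proof.* Fix $S$, its point $p$, and an index $l\notin S$. The derivative $\partial\Delta_C/\partial p_l$ is the $(m-1)$-dimensional volume of
$$\{u\in[p\vee y,r]:u_l=p_l\}\setminus\operatorname{dom}(\mathcal P\setminus\{p\}).$$
As a function of $y\in C$, this volume involves only the $y_i$ with $i\in S$. Up to sign, its mixed derivative in all of them is the volume of the slice $u_S=y_S$, where a single point has zero-dimensional volume one. The slice contains a relative neighborhood of $p\vee y$, so its volume is positive.

Hence $\partial g_C/\partial p_l$ involves only monomials $x^T$ with $T\subseteq S$, and the coefficient of $x^S$ is nonzero. Also, $\partial g_C/\partial\varepsilon$ is nonzero and constant in $x$. The Jacobian of $c$ with respect to these $2^m-1$ inputs is therefore triangular with nonzero diagonal. ∎

**Theorem 4.** *For every $m\ge2$ and $n\ge2^m-2$, there is a nonempty open set $\mathcal O$ of triples $(\mathcal P,r,\varepsilon)$ with $|\mathcal P|=n$ that has the following property. Every closed form for $F$ or $\partial_\varepsilon F$ on an open subset of $\mathcal O\times\mathbb R^m\times(0,\infty)^m$ contains a special step in at least $2^m-1$ variables. The number of variables in Theorem 1 is therefore optimal.*

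*Proof.* Take $r=(m,\dots,m)$ and $y=0$. For each nonempty $S\subsetneq[m]$, define
$$p^S_i=\begin{cases}-1,&i\in S,\\ |S|,&i\notin S.\end{cases}$$
If $p^T\le p^S\vee0$, the coordinates in $S$ force $S\subseteq T$. Any coordinate outside $T$ then gives $|T|\le|S|$, so $T=S$. The points are thus mutually non-dominated and satisfy the condition of Lemma 6. None of them dominates $0$.

To reach size $n$, add points with first coordinate $-2-j$ and all other coordinates $m-1/(j+2)$, for $j=1,2,\dots$. This preserves all the properties above. They are open conditions, so we may perturb the front into general position.

Now set $\varepsilon=\Delta(0)>0$. The cell containing $0$ is full, and it is crossed throughout a neighborhood $\mathcal O$ of this triple. Theorem 2 applies. ∎

*Remark.* Full cells also occur on ordinary fronts. Fix $y>0$ with $\sum y_i=1-\eta<1$. Let $\mathcal P$ be a sufficiently dense subset of the linear front $\{p\ge0:\sum p_i=1\}$, in general position together with $y$. Choose $p\in\mathcal P$ of type $S$ near $y+\eta\mathbf 1_{S^c}/|S^c|$. Every $q\in\mathcal P$ with $q\le p\vee y$ is then close to $p$ and has type $S$. One with minimal $q\vee y$ satisfies the condition of Lemma 6.

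## 6 Conclusions

For $m\ge2$ independent Gaussian objectives, the worst-case number of variables in a holonomic closed form for the distribution of HVI is exactly $2^m-1$. PoI and the moments need only one variable. No fixed finite library of holonomic functions therefore yields formulas for $\varepsilon$-PoHVI for all $m$. For two objectives and functions of at most three variables, the pruned cell partition already attains the least possible number of trivariate evaluations.

The results have two limitations. First, they concern exact formulas that remain valid as the front and the other inputs vary. They do not exclude accurate approximations, or functions tailored to one fixed front. Second, the model excludes non-holonomic operations, such as the gamma function or a Bessel function whose order depends on the input. We do not prove the bounds for formulas that use such operations.
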